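# On Computation with Curved Pulses

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Ruf showed that networks of spiking neurons are much weaker with piecewise constant pulses than with piecewise linear ones. The pulses of the usual biological models are of neither kind. We study arbitrary piecewise analytic pulses of finite duration. The model is noise-free, with exact real parameters, piecewise constant threshold functions, and a single shape $\varepsilon$ for excitation and inhibition.

For online boolean input, two differential equations divide the shapes into three classes of different power. Shapes with $\varepsilon'=\lambda\varepsilon$ for some $\lambda\le0$ need exponentially many spikes for simple pattern matching. The remaining shapes with $\varepsilon''=\lambda\varepsilon'$ for some $\lambda$ are real-time equivalent to a linear register machine. Every other shape, which we call curved, simulates in real-time an integer register machine with unit-cost multiplication. The first two classes need $\Omega(n\log^{1/4}n)$ spikes for $n$ steps of this machine. Truncated alpha functions and double exponentials are curved.

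For analog input from a bounded range, we determine exactly which shapes can test $a+b=c$ with a bounded number of spikes. All curved shapes can. We also show that piecewise polynomial pulses of degree $d\ge2$ are real-time equivalent to a real register machine that solves equations of degree $d$. Each additional degree adds power, except that degrees 3 and 4 are equivalent.

## 1 Introduction

A spiking neuron sums the pulses that it receives and fires when the sum reaches a threshold. If information is carried by firing times, then the shape of the pulses determines which operations the neuron performs. Maass and Ruf [Maass 99] asked which features of this model matter for the computational power of a spiking neuron network (SNN), and they showed that the pulse shape is one of them. Step pulses yield a weak random access machine (RAM), which can compare numbers and add constants. Piecewise linear pulses yield a RAM that can also add two variables and multiply by constants, and that simulates Turing machines in real-time ([Maass 96], [Maass 97]).

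This leaves out the shapes that motivate the model, such as the alpha function $te^{-t}$ and the double exponential $e^{-t}-e^{-2t}$. Networks of alpha neurons are universal approximators [Comsa 20]. Exact results, however, are usually obtained by replacing the pulse with a linear segment (see [Singh 23] and the survey [Fono 25]), or by using a single exponential, which is linear after a change of variables [Mostafa 18]. The exact multiplier of [Lagorce 15] uses a richer neuron with several kinds of synapses.

In this article we show that replacing a pulse by a linear segment changes the computational power, even on boolean inputs. We treat all piecewise analytic pulses of finite duration. We assume exact parameters, no noise, piecewise constant threshold functions, and inhibitory pulses that are the negatives of the excitatory ones. The shapes then fall into three classes.

| Class | Condition | Examples | Power for online boolean input |
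|---|---|---|---|
| rigid | $\varepsilon'=\lambda\varepsilon$, $\lambda\le0$ | steps; a jump with exponential decay | pattern matching takes exponential time |
| quasilinear | $\varepsilon''=\lambda\varepsilon'$, not rigid | triangles; charge and discharge of one RC circuit | real-time equivalent to linear RAMs |
| curved | all others | alpha function; double exponential; linear rise with exponential decay | simulates integer RAMs with multiplication in real-time |

To separate the last two classes we prove an unconditional superlinear lower bound for linear RAMs with arbitrary real constants.

For analog input we first extend the RAM characterizations for degrees 0 and 1 to piecewise polynomial pulses of every degree. We then settle, for every shape, the problem that Maass and Ruf used to separate step pulses from linear ones: to decide with a bounded number of spikes whether $a+b=c$. Every curved pulse solves it exactly. This includes $e^{-t}-e^{-2t}$, although we prove that this pulse cannot *compute* $a+b$.

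Several ideas are borrowed. Obtaining products from curvature at a doubly exponentially small scale is a technique from continuous constraint satisfaction [Miltzow 21], where exact addition is given. Products are obtained from shifted polynomials in [Doron-Arad 26]. Our stack code is that of [Siegelmann 95], and our addition test is based on the bisymmetry equation of [Aczél 48]. The lower bound sums over time scales, as do the overlap and information transfer arguments of [Cook 69], [Paterson 74] and [Pătraşcu 06]. Those arguments need memory cells of bounded capacity, so we combine the summation with a count of sign patterns in the manner of [Alon 85]. Related counting arguments for real-time analog recognizers appear in [Moore 98]. The three classes resemble the trichotomy of [Peterzil 98] in model theory, which we do not use.

Section 2 defines the models. Section 3 constructs the basic modules and treats analog computations. Section 4 treats digital computations.

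## 2 Basic Definitions and Assumptions

**Definition 2.1 (Pulse shape)** *A pulse shape is a function $\varepsilon:\mathbf R\to\mathbf R$ with breakpoints $0=p_0<\dots<p_m=\sigma$ such that*

- *$\varepsilon$ vanishes outside $[0,\sigma)$,*
- *on each piece $[p_i,p_{i+1})$ it agrees with a function that is analytic in a neighborhood of $[p_i,p_{i+1}]$,*
- *it has a positive lower bound on every compact subinterval of $(0,\sigma)$.*

*It is **rigid** if $\varepsilon'=\lambda\varepsilon$ holds on all pieces with a common $\lambda\le0$. It is **quasilinear** if it is not rigid and $\varepsilon''=\lambda\varepsilon'$ holds on all pieces with a common $\lambda\in\mathbf R$. Otherwise it is **curved**.*

Rigid shapes also satisfy $\varepsilon''=\lambda\varepsilon'$. Pulses with infinite tails are understood to be cut off at an arbitrary time $\sigma$, since the model of [Maass 99] requires finite duration.

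We fix an arbitrary threshold function $\Theta$ with the following properties. It is infinite on an interval $(0,\tau_{ref})$ with $\tau_{ref}>0$. It equals a constant $\theta>0$ on $[\tau_{end},\infty)$. In between it is a right-continuous step function with finitely many steps and values $\ge\theta$.

**Definition 2.2 ($\varepsilon$-SNN)** *An $\varepsilon$-SNN is a finite directed multigraph of neurons and synapses. Every synapse has a real weight $w$ and a delay $\delta>0$. A spike of its source at time $s$ contributes $w\,\varepsilon(t-s-\delta)$ to the potential $P_v(t)$ of its target $v$. The spikes of input neurons are given. Any other neuron $v$ first fires at the least $t$ with $P_v(t)\ge\theta$. After a spike at time $s$, it fires next at the least $t>s$ with $P_v(t)\ge\Theta(t-s)$.*

A start neuron fires at time 0. An *analog input* $x$ from a given bounded range is a single spike at time $\kappa x$, where the time unit $\kappa>0$ is chosen with the network. An analog output $y$ is a difference $\kappa y$ between the firing times of two output neurons. A decision is signalled by the firing of one of two designated neurons.

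*Boolean input* is read online, as in [Maass 99]. A spike of a neuron $v_{prompt}$ requests a bit, and the input neuron $v_{in}$ fires a given time $\Delta$ later if and only if this bit is 1. A machine *recognizes a language online* if it signals, before every request, whether the bits requested so far form a word of the language. Larger alphabets are coded by blocks of bits.

Each spike counts as one step. A simulation is *real-time* if it uses a bounded number of steps for each simulated step. Recognition is real-time if a bounded number of steps is used for each bit. Logarithms are to base 2.

**Definition 2.3 (RAMs)** *A RAM has a finite program and a fixed number of real registers, which initially hold the analog inputs or 0. It can set a register to 1, branch on the sign ($-$, $0$, $+$) of a register, branch on the next input bit, and give output. In addition:*

- *a **linear RAM** has instructions $r_i:=\alpha r_j+\beta r_l$ with arbitrary real constants $\alpha,\beta$;*
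- *an **integer RAM** has instructions $r_i:=r_j\pm r_l$ and $r_i:=r_j\cdot r_l$, and receives only boolean input;*
- *an **$R_d$-RAM** has real constants, the four field operations, and an instruction ROOT. Given the coefficients of a monic polynomial of degree at most $d$ that has a real root, ROOT returns its least real root.*

*Every instruction counts as one step.*

With Sturm's theorem and division by linear factors, an $R_d$-RAM finds all real roots of a nonzero polynomial of degree at most $d$ in a bounded number of steps.

## 3 Characterization of the Power of SNNs for Analog Computations

We begin with the event-by-event simulation from Theorem 3.1 of [Maass 99], in the generality that we need.

**Lemma 3.1** *Let $\mathcal N$ be an $\varepsilon$-SNN.*

*(a) If the pieces of $\varepsilon$ are polynomials of degree at most $d$, then an $R_d$-RAM simulates $\mathcal N$ in real-time.*

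*(b) If $\varepsilon''=\lambda\varepsilon'$ on all pieces, then a linear RAM simulates $\mathcal N$ in real-time. Every time $t$, including those of analog input and output spikes, is represented by $\chi(t)$, where $\chi(t)=t$ for $\lambda=0$ and $\chi(t)=e^{-\lambda t}$ otherwise.*

*(c) If $\varepsilon$ is rigid, then every firing time of a non-input neuron is the sum of a previous firing time and a constant from a finite set.*

**Proof** A spike has influence only for a bounded time. Because of the refractory period, a bounded list of spikes therefore describes the state of $\mathcal N$. The breakpoints of their pulses and threshold functions are of the form "firing time plus constant". They divide the future into a bounded number of intervals.

On each interval the threshold of a neuron $v$ is a constant $\theta'$, and $P_v$ is one of finitely many expressions in $t$ and the listed times. The first moment in the interval with $P_v\ge\theta'$, if there is one, is either the left endpoint or the first root of $P_v=\theta'$. The earliest of these moments, over all neurons and intervals, is the next firing time. This proves (a).

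In case (b), $P_v(t)$ has the form $\alpha t+\ell$ if $\lambda=0$, and $\alpha+\ell/\chi(t)$ otherwise. Here $\alpha$ is a constant and $\ell$ is an affine form in the stored numbers, both from finite lists. So $P_v(t)\ge\theta'$ is an affine inequality in $\chi(t)$ and the stored numbers. Adding a constant to $t$ is an affine operation on $\chi(t)$, and $\chi$ is monotone. Hence a linear RAM can do all that is required.

In case (c), $P_v$ is a multiple of $e^{\lambda t}$ on each interval. It does not increase where it is positive, so only left endpoints occur. ∎

For the converse simulations, let $V$ be the vector space of germs at 0 that is spanned by the functions $t\mapsto\varepsilon(p+t)$, where $p\in(0,\sigma)$ is not a breakpoint. If $\varepsilon$ is not rigid, then there is a $\Psi\in V$ with
$$\Psi(0)=\theta,\qquad\Psi'(0)>0 .$$
Indeed, the vectors $(\varepsilon(p),\varepsilon'(p))$ either span $\mathbf R^2$, or they satisfy $\varepsilon'=\lambda\varepsilon$ with $\lambda>0$.

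A *gate* is a tuple $\varphi_0,\dots,\varphi_r\in V$, which we specify by its potential
$$P(t,x)=\varphi_0(t)+\sum_{i=1}^r\varphi_i(t-x_i).$$
Fix a small $\gamma>0$. The gate *has the value* $y\in[-\gamma,\gamma]$ at $x\in[-\gamma,\gamma]^r$ if $P(y,x)=\theta$ and $P(t,x)<\theta$ for $-2\gamma\le t<y$. For example, the gate $\Psi(t-x)$ copies $x$.

A *gate machine* is a RAM with registers in $[-\gamma,\gamma]$ whose only assignments are constants from this range and values of gates. It must apply a gate only at points where the gate has a value.

**Lemma 3.2** *Let $\varepsilon$ be non-rigid, and fix finitely many gates. If $\gamma$ is small enough, then every gate machine with these gates can be simulated in real-time by an $\varepsilon$-SNN.*

**Proof** Choose $\gamma<\min(1,\tau_{ref}/4,\sigma/8)$ so small that $\Psi'\ge\Psi'(0)/2$ on $[-3\gamma,3\gamma]$, and that none of the translates of $\varepsilon$ which make up $\Psi$ and the gates has a breakpoint in this interval.

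The network works in cycles. Its neurons are arranged in layers, whose *nominal times* are $10\sigma+\tau_{end}+\Delta$ apart, and the last layer feeds the first. We measure time at each neuron as an offset from its nominal time. A pacemaker in the first layer fires at offset 0 in every cycle. By the definition of $V$, a bundle of synapses turns a spike at offset $x$ into the contribution $\varphi(t-x)$ at a later layer, for $|x|\le\gamma$ and $|t|\le2\gamma$. Contributions $\varphi_0(t)$ come from the pacemaker.

*Masks.* We maintain that each neuron fires at most once per cycle, at an offset in $(-2\gamma,2\gamma)$. The contributions just described are then bounded, and in each cycle they vanish for $|t|>2\sigma$. Every $t$ with $2\gamma\le|t|\le2\sigma$ is interior to the support of some translate of $\varepsilon$ that is supported in $\{\gamma<|t|<3\sigma\}$. By compactness, finitely many heavy inhibitory synapses from the pacemaker provide a *mask* $\mu\le0$ that vanishes on $[-\gamma,\gamma]$ and makes the total potential nonpositive for $|t|\ge2\gamma$.

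We give every neuron a mask. Since $4\gamma<\tau_{ref}$, the invariant is preserved, and the threshold is back at $\theta$ by the next cycle. A neuron that receives the potential of a gate with value $y$ now fires exactly at offset $y$. A constant $c$ is obtained from the potential $\Psi(t-c)$. The pacemaker receives $\Psi(t)$ and its mask from its own previous spike.

*Boolean operations.* A *veto* is a heavy inhibitory synapse whose pulse is centered on the nominal time of its target when its source fires at offset 0. Since $8\gamma<\sigma$, any spike of the source silences the target for that cycle. Without such a spike the veto has no effect. The potential $\Psi(t)$ with several vetoes computes NOR, so all boolean circuits are available. The neuron $v_{prompt}$ is of this kind, and $v_{in}$ acts through a veto.

*Sign tests.* Take two neurons with the potentials $\Psi(t-x)$ and $2\Psi(t)-\Psi(t-x)$ and with the same mask $\mu$. Put
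$$S=\sup_{|t|\le2\gamma}(\Psi(t)+\mu(t))\ge\theta,$$
and multiply all their incoming weights by $\theta/S$. The first potential decreases in $x$ and the second increases, at rates bounded away from 0. So only the first neuron fires if $x<0$, and only the second fires if $x>0$. For $x=0$ the potentials agree on $[-2\gamma,2\gamma]$, so both fire or neither does.

*Assembly.* The first layer contains a neuron for each register and for each program line. A boolean circuit computes the next line from the current line, the sign tests and the input bit. Each assignment has a neuron, which is vetoed unless this assignment is the current instruction. Each register has a copying neuron, which is vetoed if the current instruction changes the register. Thus exactly one candidate for the new content of a register fires, say at offset $y$. The register neuron is connected to every candidate by the bundle for $\Psi$, and hence fires at offset $y$.

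In the first cycle the start neuron and the analog input neurons stand in for the first layer, by means of copies of its outgoing synapses. For an analog output we release a copying neuron and a boolean neuron in the same layer. One cycle executes one instruction with a bounded number of spikes. ∎

**Lemma 3.3** *Let $\varepsilon$ be non-rigid. The following are values of gates in a neighborhood of 0, and they are analytic there.*

*(a) For all real $\alpha,\beta$, a function $L_{\alpha,\beta}(x,y)=\alpha x+\beta y+O(x^2+y^2)$. It satisfies $L_{1,-1}(x,x)=0$ and $L_{1,1}(x,0)=x$. If $\varepsilon$ is quasilinear, then*
$$\rho(L_{\alpha,\beta}(x,y))=\alpha\rho(x)+\beta\rho(y),$$
*where $\rho(t)=(1-e^{-\lambda t})/\lambda$ for $\lambda\neq0$ and $\rho(t)=t$ for $\lambda=0$.*

*(b) If $\varepsilon$ is curved, a function $Q(x)=x^2+O(|x|^3)$.*

*(c) The function $x+h(y-x)$, where $h$ is $Q$ or $L_{\alpha,0}$, the latter regarded as a function of one variable.*

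**Proof** Each gate below satisfies $P(t,0)=\Psi(t)$. For small $x$ its potential therefore increases on $[-2\gamma,2\gamma]$, and the implicit function theorem gives an analytic value.

(a) Use $(1-\alpha-\beta)\Psi(t)+\alpha\Psi(t-x)+\beta\Psi(t-y)$. The expansion and the two special values follow by substitution. In the quasilinear case $\Psi$ is affine in $e^{\lambda t}$ (in $t$ if $\lambda=0$), and solving $P=\theta$ gives the last formula.

(b) The vectors $(\varepsilon'(p),\varepsilon''(p))$ span $\mathbf R^2$, since otherwise $\varepsilon''=\lambda\varepsilon'$ for some $\lambda$. So there is a $\varphi\in V$ with $\varphi'(0)=0$ and $\varphi''(0)=-2\Psi'(0)$. Use $\Psi(t)-\varphi(t)+\varphi(t-x)$. Then $P=\theta$ reads $t-x^2=O(t^2+|tx|+|x|^3)$.

(c) If $h$ is the value of $\varphi_0(t)+\varphi_1(t-x)$, use $\varphi_0(t-x)+\varphi_1(t-y)$. ∎

We say that $\varepsilon$ *has degree $d$* if its pieces are polynomials whose largest degree is $d$.

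**Theorem 3.4** *Let $\varepsilon$ have degree $d\ge2$. Then $\varepsilon$-SNNs are real-time equivalent to $R_d$-RAMs, both for analog input and output from a bounded range and for online boolean input.*

**Proof** One direction is Lemma 3.1(a). For the other we construct a gate machine. Any $d+1$ distinct translates of a polynomial of degree $d$ are linearly independent, so $V$ consists of all polynomials of degree at most $d$. With $\Psi(t)=\theta+t$ the gates $L_{\alpha,\beta}$ are exactly linear. For $z=x+y$ we have
$$\theta+t-\tfrac12\left[t^2-(t-x)^2-(t-y)^2+(t-z)^2\right]=\theta+t-xy,$$
so products are exact as well. For $e\in\{-1,0,1\}$ let $W_e$ be the gate
$$\theta+et^d+\sum_{j=1}^d\left[(t-y_j)^j-t^j\right]=\theta+et^d+\sum_{j<d}c_jt^j .$$
Here $c_{j-1}$ is $-jy_j$ plus a polynomial without constant term in $y_{j+1},\dots,y_d$. Hence $y$ is a polynomial function of $c$ that vanishes at 0. Fix $\eta\in(0,\gamma]$ such that $\max|c_j|\le\eta$ implies $\max|y_j|\le\gamma$.

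We store a real number $r$ as a pair $(p,q)$ with $r=p/q$, $q>0$ and $|p|,q\le\gamma/2$. The usual rules for fractions implement the field operations and sign tests, and they preserve these bounds. The content $z$ of a single register is *packed* into the pair $(z\gamma/2,\gamma/2)$. A pair with $|p/q|\le\gamma$ is *unpacked* by $W_0$ with $y_1=p+q^2/4$, $y_2=-q/2$ and all other $y_j=0$. The potential is then $\theta+qt-p$, which has the value $p/q$ however small $q$ is. With a small time unit $\kappa$, this also provides input and output.

It remains to execute ROOT on a monic polynomial $f$ of degree $m\le d$ with coefficients $f_j$. Put $M=(1+\sum|f_j|)/\eta$ and
$$g(t)=(-1)^{m+1}M^{-m}f(Mt).$$
If $m<d$, multiply $g$ by $\eta$ as well. All roots of $g$, and its coefficients of $1,t,\dots,t^{d-1}$, have modulus at most $\eta$. Moreover $g$ is negative to the left of its least real root. We compute and unpack the $y_j$ for which a gate $W_e$ has the potential $\theta+g(t)$. Its value is the least real root of $g$, even if that root is multiple. We pack this value and multiply it by $M$. ∎

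**Corollary 3.5** *Let $d\ge1$. For bounded analog input and output, any shape of degree $d+1$ can simulate any shape of degree $d$ in real-time. The converse holds for $d=3$. For every other $d$, shapes of degree $d+1$ compute with a bounded number of spikes a function that shapes of degree $d$ cannot compute at all.*

**Proof** The first claim follows from Lemma 3.1(a) and Theorem 3.4.

For $d=3$ we show that an $R_3$-RAM solves quartic equations. After a shift the polynomial is $t^4+pt^2+qt+r$. If $q=0$, it is quadratic in $t^2$. Otherwise the cubic $z^3+2pz^2+(p^2-4r)z-q^2$ has a positive root $u^2$, and the quartic is the product of the two real quadratics $t^2\pm ut+(p+u^2\mp q/u)/2$.

For the separations, let $F$ be the countable field generated by the constants of the RAM from Lemma 3.1. Take inputs that are algebraically independent over $F$. For $d=1$ the output is an affine form over $F$ in the inputs, so it is not the product of two inputs.

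For $d=2$ and $d\ge4$, let the inputs be the coefficients of a monic polynomial of degree $d+1$, from a box on which all roots are real. Let the function be the least root. The Galois group of the polynomial over $F(\text{inputs})$ is $S_{d+1}$. Every number computed by an $R_d$-RAM lies in a tower of extensions of degree at most $d$ over this field. For $d=2$ such a tower contains no element of degree 3. For $d\ge4$, the normal closure of the tower has a Galois group whose composition factors are subquotients of $S_d$. If the tower contained a root, the simple group $A_{d+1}$ would be one of these factors. But its order exceeds $d!$. ∎

Step pulses cannot decide $a+b=c$ with a bounded number of spikes (Theorem 3.5 of [Maass 99]). We now find all shapes with this limitation. The approximate sums of Lemma 3.3 do not suffice for the positive part, since $c-a-b$ may be far smaller than their error.

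**Theorem 3.6** *The following are equivalent for every pulse shape $\varepsilon$ and inputs $a,b,c\in[0,1]$.*

1. *There is no $\lambda\ne0$ such that $\varepsilon''=\lambda\varepsilon'$ on all pieces.*
2. *Some $\varepsilon$-SNN finds the sign of $c-a-b$ with a bounded number of spikes.*
3. *Some $\varepsilon$-SNN decides $a+b=c$ with finitely many spikes on each input.*

**Proof** Clearly 2 implies 3. Assume that 3 holds and 1 fails. By Lemma 3.1(b), a linear RAM makes the decision from $X=e^{-\lambda\kappa a}$, $Y=e^{-\lambda\kappa b}$ and $Z=e^{-\lambda\kappa c}$. Choose $a,b\in(0,\frac12)$ such that $X,Y$ are algebraically independent over the field of its constants, and let $c=a+b$, so that $Z=XY$. An affine form over this field that vanishes at $(X,Y,Z)$ vanishes identically. Hence the finitely many tests of the computation have the same outcomes for all nearby $c$, a contradiction.

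Now assume 1. If $\varepsilon$ is not curved, then it is quasilinear with $\lambda=0$, and Lemma 3.3(a) gives exact sums. So let $\varepsilon$ be curved. By the choice of the time unit we may assume that $a,b,c$ are as small as we like. Let $h=Q$ and $f=L_{1/2,0}$, and consider the gates
$$x\circ y=x+h(y-x),\qquad x*y=x+f(y-x).$$
We compute
$$A=(0\circ a)*(b\circ c),\qquad B=(0*b)\circ(a*c).$$
Put $e=c-a-b$, $h_a(t)=h(a+t)-h(a)$ and $f_b(t)=f(b+t)-f(b)$. Substitution gives
$$A=h(a)+f(b)+f_b(h_a(e)),\qquad B=h(a)+f(b)+h_a(f_b(e)).$$
For all $a$ and $b$, both compositions vanish at $e=0$ and have the derivative $h'(a)f'(b)$ there. So $A-B$ is $e^2$ times an analytic function of $(a,b,e)$. For $a=b=0$ we have $A-B=e^2/2-e^2/4+O(|e|^3)$.

By Lemma 3.3(a), $L_{1,-1}(x,y)$ is $x-y$ times an analytic function with value 1 at the origin. Therefore
$$D(a,b,c):=L_{1,-1}(A,B)=e^2u(a,b,e),$$
where $u$ is analytic and $u(0)=1/4$. For small inputs, $D=0$ holds exactly if $a+b=c$.

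If $D\ne0$, we compute $c'=L_{1,1}(c,D)$. Since $L_{1,1}(c,0)=c$, the difference $c'-c$ is $D$ times a factor close to 1. Hence $0<c'-c<|e|$. On the interval $[c,c']$ the derivative $\partial D/\partial c$ therefore has the sign of $e$. So $L_{1,-1}(D(a,b,c'),D(a,b,c))$ has the sign of $e$, and Lemma 3.2 completes the proof. ∎

The ability to test a sum does not imply the ability to produce it. The next result applies to every double exponential whose time constants have a rational ratio.

**Theorem 3.7** *Assume that for some $\lambda\ne0$ every piece of $\varepsilon$ is a polynomial in $e^{-\lambda t}$ without constant term. Then no $\varepsilon$-SNN outputs $2x$ for all inputs $x$ from an interval of positive length.*

**Proof** Let $F$ be the countable field generated by the coefficients of the pieces, the weights, the threshold values, and the numbers $e^{\lambda c}$ for all delays and breakpoints $c$. Choose $x$ such that $X=e^{\lambda\kappa x}$ is transcendental over $F$. Call $T$ *tame* if $T$ is integral over $F[X]$ and $T/X$ is integral over $F[1/X]$.

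We claim that $T=e^{\lambda t}$ is tame for every firing time $t$. This holds for the start spike and the input spike. For a spike at a breakpoint, $T$ is an $F$-multiple of an earlier value. For any other spike the potential equals a threshold value $\theta'>0$, so that
$$\theta'T^m=\sum_{j=1}^mA_jT^{m-j},$$
where $A_j$ is an $F$-linear combination of $j$-th powers of earlier values. This equation, and its quotient by $X^m$, prove the claim by induction.

The output $2x$ would give nonzero tame numbers with $T_1=X^2T_2$. Let $F(X,T_2)$ have degree $n$ over $F(X)$. The norms of $T_1$ and $T_2$ are then nonzero polynomials in $X$ of degree at most $n$. Their quotient cannot be $X^{2n}$. ∎

## 4 Characterization of the Power of SNNs for Digital Computations

In this section all input is boolean and is read online. Let PAL be the language of all words $w\#w^R$, where $w^R$ is the reversal of $w\in\{0,1\}^*$. The counting argument for Theorem 4.3 of [Maass 99] extends to all rigid shapes.

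**Theorem 4.1** *If $\varepsilon$ is rigid, then an $\varepsilon$-SNN needs $2^{\Omega(n)}$ spikes in the worst case to recognize PAL online on inputs of length $n$.*

**Proof** By Lemma 3.1(c), the first $T$ firing times are sums of at most $T$ constants from a fixed finite set. So the bounded list of spikes that describes the state has only $T^{O(1)}$ possible values. Distinct prefixes $w\#$ of the same length must lead to distinct states. ∎

**Theorem 4.2** *If $\varepsilon$ is quasilinear, then $\varepsilon$-SNNs are real-time equivalent to linear RAMs for online boolean input.*

**Proof** One direction is Lemma 3.1(b). For the other, a gate machine stores the numbers $\rho^{-1}(U)$ and $\rho^{-1}(Ur_i)$, with a common scale $U>0$ that is initially small. By Lemma 3.3(a) it can execute every instruction exactly. We combine each assignment with a multiplication of the scale by a fixed small factor. Then all registers stay in the neighborhood of 0 where the gates have values. ∎

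**Theorem 4.3** *If $\varepsilon$ is curved, then every integer RAM can be simulated in real-time by an $\varepsilon$-SNN.*

**Proof** We construct a gate machine. Besides the gates $L_{\alpha,\beta}$ and $Q$ it uses their composition
$$M(x,y)=L_{1/4,-1/4}\big(Q(L_{1,1}(x,y)),\,Q(L_{1,-1}(x,y))\big)=xy+O(|x|^3+|y|^3).$$
All implied constants below depend only on finitely many gates.

*Step 1: Stacks.* A stack $b_1\dots b_h$ with top $b_1$ has the code $\xi=\sum_i(2b_i+1)4^{-i}$. A push or pop is a map $\xi\mapsto\alpha\xi+\beta$, with $\alpha=1/4$ or $\alpha=4$ respectively. We represent $\xi$ approximately by a ratio $X/U$. Initially $X=0$ and $U=U_0$, a small positive constant. An operation replaces $(X,U)$ by
$$\big(L_{\alpha/16,\,\beta/16}(X,U),\ L_{1/16,\,0}(U)\big).$$
As long as $|X/U|\le2$, the new scale lies in $(0,U/8]$ and the new ratio is $\alpha X/U+\beta+O(U)$. Let $e_t$ be the error of the ratio after $t$ operations, and let $h_t\le t$ be the height of the stack. Since $\alpha=4^{h_t-h_{t+1}}$, we have
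$$4^{h_{t+1}}|e_{t+1}|\le4^{h_t}|e_t|+O(4^t8^{-t}U_0).$$
By induction $|e_t|=O(U_0)$ for all $t$, and we choose $U_0$ so that $|e_t|<1/16$. The code lies in $\{0\}$, $[\frac14,\frac12)$ or $[\frac34,1)$ according as the stack is empty, has top 0, or has top 1. The signs of $L_{1,-1/8}(X,U)$ and $L_{1,-5/8}(X,U)$ distinguish these cases. We thus have stacks and tapes in real-time, and by [Leong 81] also tapes with several heads.

*Step 2: A given number $J\ge1$ of steps.* During the first $J$ steps all contents $r_i$ of the integer RAM have modulus at most $2^{2^J}$. Put $R=2^{2^J}+1$. We represent $r_i$ by a ratio $X_i/U$, starting with $X_i=0$ and $U=\delta>0$. The instructions are executed as follows.

- For $r_i:=1$ we copy $U$ into $X_i$.
- For $r_i:=r_j\pm r_l$ we set $X_i:=L_{1,\pm1}(X_j,X_l)$.
- For $r_i:=r_jr_l$ we simultaneously set $X_i:=M(X_j,X_l)$, $U:=M(U,U)$, and $X_p:=M(X_p,U)$ for all $p\ne i$.

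Assume that $R^3\delta$ is small, that $0<U\le\delta$, and that all ratios have error at most $e\le1/4$. Then $|X_i|\le RU$. After one instruction we still have $0<U\le\delta$, and the errors are at most $2Re+O(R^3\delta)$. So throughout the $J$ steps they are $O((2R)^JR^3\delta)$. Since
$$\log\big((2R)^JR^3\big)\le(J+3)(2^J+2)\le4^{J+1},$$
they stay below $1/4$ if $\delta\le\delta_02^{-4^{J+1}}$, for a suitable constant $\delta_0$. The signs of $L_{2,1}(X_i,U)$ and $L_{2,-1}(X_i,U)$ then determine the sign of the integer $r_i$.

For small $x>0$ we have $0<Q(x)\le x^{3/2}$. Hence $4(J+2)$ applications of $Q$ to a small constant produce a suitable $\delta$. So after $O(J)$ instructions of preparation we can simulate $J$ steps, each with a bounded number of instructions. We call $J$ the *horizon*.

*Step 3: Arbitrarily many steps.* We use two copies of the simulation of Step 2, and we record the input on a tape with a writing head and a reading head. Phase $j\ge1$ consists of the simulated steps $t$ with $2^j\le t<2^{j+1}$. At its start the active copy is up to date and has horizon $2^{j+1}$. For $j=1$ this takes constant time to arrange. The active copy executes the steps of the phase.

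During the first half of the phase, we prepare the other copy with horizon $2^{j+2}$ and rewind the reading head. This takes $O(2^j)$ instructions, which we spread evenly. During the second half, the other copy repeats the computation from the recorded input. It makes up to four steps for each step of the active copy, without overtaking it. By the end of the phase it has caught up, and the two copies exchange roles. The schedule is controlled by unary counters on stacks, whose lengths are doubled in the course of each phase. Every simulated step thus costs a bounded number of instructions. ∎

We now show that multiplication is a real gain. Consider commands $r_i:=1$, $r_i:=r_j\pm r_l$ and $r_i:=r_j\cdot r_l$ on 32 integer registers that are initially 0. Let CALC be the set of command sequences after which $r_1>0$. An integer RAM recognizes CALC in real-time by executing the commands.

For the lower bound we use Warren's theorem [Warren 68] in the form given in [Goldberg 95]: if $m\ge\nu$, then $m$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(8edm/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$.

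**Theorem 4.4** *Every linear RAM that recognizes CALC online needs $\Omega(N\log^{1/4}N)$ steps in the worst case on $N$ commands. This holds for arbitrary real constants.*

**Proof** We load a random number $a$ and keep adding random polynomials in $a$ to an accumulator. We will see that in every long time interval the branches taken by the machine reveal the leading digits of $a$. Adjacent intervals thus share information on all time scales, which forces the computation to be long.

Let the machine have $k$ registers and $q$ program lines. Let $C$ be the least integer such that it makes at most $CN$ steps on any $N$ commands, up to its next request for input. We may assume that $C\le\log^{1/4}N$ and that $N$ is large.

*Step 1: The input.* We represent rational variables by a numerator and a positive denominator. A ring operation, the loading of a fixed rational constant, and the question "is $y>0$?" then take a bounded number of commands each. We need five variables and some scratch space, for which 32 registers suffice.

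Let $\omega=(3+4\mathrm i)/5$, and let $K$ and $n$ be as specified below. The input first loads a number $a\in[0,1)$ with $n$ uniformly random binary digits, and sets a complex variable $z$ to 0. Then follow $n$ *rounds*. Round $\tau$ executes
$$z:=\omega z+\sum_{l=0}^{K-1}u_{\tau,l}\,a^l$$
with independent uniformly random bits $u_{\tau,l}$. Always $|z|\le Kn$.

A *scale* is a power of two $s$ with $\sqrt n\le s\le n/(2K)$. The *$s$-probe* is the following adaptive command sequence, applied first to the real part and then to the imaginary part of $z$. Copy this part into a variable $y$ and halve it $s$ times, so that $|y|\le1$. Then repeat $6s$ times: ask whether $y>0$, and replace $y$ by $2y-1$ if so and by $2y+1$ if not. A probe changes neither $a$ nor $z$. Two values of $z$ that give the same answers differ by at most $3\cdot2^{-5s}$.

There is an absolute integer constant $c_0$ such that the loading, a round and an $s$-probe take at most $c_0n$, $c_0K$ and $c_0s$ commands. Let $K$ be the least power of two with $K\ge100c_0k^2C$. Let $n$ be the largest power of two with $2c_0Kn\le N/4$. Then $N=O(Kn)$ and $K\le\log n$, and there are at least $\frac13\log n$ scales.

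Call the $s$-probe *expensive* at some moment if the machine would spend more than $4Cc_0s$ steps on it. After the loading and after each round we insert expensive probes, least $s$ first, until no probe is expensive. The insertions comprise at most $N/4$ commands. Otherwise, at the end of the first probe that exceeds this number, the machine would have made more than $CN$ steps on at most $N$ commands. So the whole input has at most $N$ commands. The moment after round $\tau$ and its insertions is *checkpoint* $\tau$, where the loading counts as round 0. At a checkpoint no probe is expensive.

Let $B_\tau$ consist of the bits $u_{\tau,l}$ and the sequence of program lines visited from checkpoint $\tau-1$ to checkpoint $\tau$. Entropy is at most the expected length of a prefix code, so
$$\sum_\tau H(B_\tau)=O(Kn+CN)=O(K^2n).\tag{1}$$

*Step 2: A window reveals the leading digits of $a$.* Fix a scale $s$ and a window of $Ks$ consecutive rounds. Let $B$ be the tuple of its $B_\tau$, and let $u\in\{0,1\}^{K^2s}$ be its random bits. Call a value of $u$ *bad* if there are $K$ runs with this $u$ and with a common $B$, whose numbers $a_1,\dots,a_K$ differ pairwise by at least $2^{-s/K}$. We claim that at most $2^{K^2s/2}$ values are bad.

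Fix such runs for every bad $u$. Number the checkpoints after $0,s,\dots,Ks$ rounds of the window by $j=0,\dots,K$. The *table* of $u$ lists the first $5s$ digits of each $a_i$ and, for all $i$ and $j$, the answers that the $s$-probe would receive at checkpoint $j$ of run $i$.

We first count the tables. The common $B$ determines program lines $\ell_j$ and affine maps $\Lambda_j:\mathbf R^k\to\mathbf R^k$ with the following property. If run $i$ enters the window with register vector $x_i$, then at checkpoint $j$ it is at line $\ell_j$ with register vector $\Lambda_jx_i$.

From a given line, the first $4Cc_0s$ steps on the $s$-probe form a ternary decision tree with affine tests. The trees for all lines contain at most $q\,3^{4Cc_0s}$ affine forms. Since the probes are not expensive, all answers are determined by the $\ell_j$ and by the signs of these forms at the points $\Lambda_jx_i$. These are signs of at most $K(K+1)q\,3^{4Cc_0s}$ polynomials of degree at most 2 in the entries of the $\Lambda_j$ and $x_i$. The number of entries is
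$$\nu=(K+1)(k^2+k)+Kk\le5k^2K .$$
By Warren's theorem there are, for large $N$, at most $2^{8Cc_0s\nu}\le2^{0.4K^2s}$ sign vectors. The lines $\ell_j$ and the digits of the $a_i$ contribute a factor $q^{K+1}2^{5Ks}\le2^{0.1K^2s}$. So there are at most $2^{K^2s/2}$ tables.

Next we show that the table determines $u$. The values $z_j$ of $z$ at the checkpoints satisfy $z_j-\omega^sz_{j-1}=F_j(a)$. Here $F_j$ is a polynomial of degree less than $K$, and each of its coefficients has the form $\sum_{t<s}b_t\omega^t$ with bits $b_t$ from $u$. Every bit of $u$ occurs in one of these coefficients.

Let $\tilde u$ be a bad value with the same table and with polynomials $\tilde F_j$. These have Lipschitz constant at most $K^2s$ on $[0,1]$. Hence
$$|F_j(a_i)-\tilde F_j(a_i)|\le(K^2s+6)\,2^{-5s}\qquad(1\le i\le K).$$
The Lagrange basis polynomials for the nodes $a_i$ have coefficients of modulus at most $2^{K+s}$. So every coefficient of $F_j-\tilde F_j$ has modulus at most $K2^{K+s}(K^2s+6)2^{-5s}$, which is less than $5^{-s}$ for large $N$.

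Such a coefficient equals $\sum_{t<s}e_t\omega^t$ with $e_t\in\{-1,0,1\}$. Its product with $5^s$ is a Gaussian integer, so it is 0. As $\omega+\bar\omega=6/5$, the number $\omega$ is not an algebraic integer, and therefore all $e_t$ vanish. Thus $u=\tilde u$, and the claim is proved.

Let $A$ consist of the first $b=s/K$ digits of $a$. If $u$ is not bad, then fewer than $2K$ values of $A$ are compatible with $B$. Otherwise every second one of them, in increasing order, would provide the $K$ runs. Consequently, for large $N$,
$$H(A\mid B)\le\log(2K)+b\,2^{-K^2s/2}\le b/4.\tag{2}$$

*Step 3: Summation over the scales.* For adjacent windows $B$ and $B'$ of $Ks$ rounds, (2) gives
$$I(B;B')\ge H(A)-H(A\mid B)-H(A\mid B')\ge\frac{s}{2K}.$$
For a power of two $w\le n$, divide the rounds into $n/w$ windows of length $w$, and let $E(w)$ be the sum of their entropies. Then $E$ is nonnegative and nonincreasing. For each scale $s$ we have
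$$E(Ks)-E(2Ks)\ge\frac n{2Ks}\cdot\frac s{2K}=\frac n{4K^2}.$$
Hence $E(1)\ge n\log n/(12K^2)$. Together with (1) this yields $K^4=\Omega(\log n)$. Since $K=O(C)$ and $\log N=O(\log n)$, we obtain $C=\Omega(\log^{1/4}N)$. ∎

**Corollary 4.5** *For every pulse shape $\varepsilon$ exactly one of the following holds.*

1. *$\varepsilon$ is rigid, and $\varepsilon$-SNNs recognize neither PAL nor CALC online in linear time.*
2. *$\varepsilon$ is quasilinear, and $\varepsilon$-SNNs recognize PAL in real-time but need $\Omega(n\log^{1/4}n)$ spikes to recognize CALC online.*
3. *$\varepsilon$ is curved, and $\varepsilon$-SNNs recognize both languages in real-time.*

**Proof** One stack suffices for PAL. Linear RAMs can maintain the stack code exactly, and integer RAMs can maintain it as a fraction. So the upper bounds follow from Theorems 4.2 and 4.3. The lower bounds follow from Theorem 4.1, and from Lemma 3.1(b) with Theorem 4.4. ∎

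## 5 Conclusion

The step from constant to linear pulses is followed by a second one, from linear to curved pulses. Under the assumptions of Section 2, two differential equations decide on which side of each step a shape lies, and the truncated alpha function and double exponential lie beyond both. For exact analog computation the distinctions are finer. Polynomial pulses form an infinite hierarchy, and a double exponential may be able to test a sum that it cannot compute.

All positive results rely on exact parameters and unlimited timing precision. We have not shown that all curved shapes are equivalent on boolean input, nor that non-polynomial curved shapes simulate linear RAMs with irrational constants in real-time. The gap in Theorem 4.4 may be much larger than we have proved. A superpolynomial gap, however, would imply that the problem PosSLP of [Allender 09], of which CALC is a special case, is not in P.
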